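# Implicit Halfspace Range Reporting in Three Dimensions in O(log n log log n + k) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit data structure consists of a permutation of its input and nothing else. Such structures hide their pointers in the order of pairs of elements, and normally pay a logarithmic factor for every pointer they follow. We show that almost all of this penalty can be avoided for halfspace range reporting in three dimensions. Any $n$ distinct points in $\mathbb R^3$ can be permuted so that the $k$ points in a query halfspace are reported in $O(\log n\log\log n+k)$ worst-case time on a real RAM, using $O(1)$ words of scratch space. In the plane, the same time bound holds for disk reporting and, with $O(k+\log n)$ words of scratch space, for $k$ nearest neighbors. An index of $n^{1-\Omega(1/\log\log n)}$ bits brings the reporting time down to the optimal $O(\log n+k)$. Neither reporting bound extends to four dimensions: on a deterministic real RAM without real-to-integer conversion, constant time per reported point forces an additive $\Omega(\sqrt n)$ term. Our structures are static. They are built in expected polynomial time, and the construction is not in-place.

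## 1 Introduction

A standard way to compute without auxiliary memory is to keep bits in the relative order of input elements [17]. Hutton and Melrod [12] call this *inversion encoding* and use it for parallel in-place merging and shuffling. They single out its main weakness: one encoded word takes $\Theta(\log n)$ work to read. Their restorable buffers avoid this cost by encoding part of the input once and then overwriting it.

That remedy is unavailable to a data structure. A query is short and read-only, so it has nothing over which to amortize a setup cost. A structure that follows $\log n$ pointers to search, and one more for each of its $k$ answers, takes $\log^2 n+k\log n$ time once its pointers are encoded.

We study how much of this slowdown is necessary for a basic output-sensitive problem, halfspace range reporting. In three dimensions this problem contains planar disk reporting, and it is closely tied to $k$ nearest neighbor search. We rely on two ideas.

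**Peeling.** We divide the input into small pieces by a recursion on planar separators. A recursive call does not have to store everything it is given. It hands a small remainder back to its caller, so the constant factors lost to separators do not multiply. The pieces relevant to a query with a small answer then have a joint description of $O(\log n\log\log n)$ bits.

**Nested prisms.** A query discovers this description by descending through nested cells of constant complexity. Since the cells are nested, each step needs input elements only from the pieces it has just found, and these have short addresses.

**Our Contributions.** Our main result is an implicit structure for halfspace range reporting in $\mathbb R^3$ with worst-case query time $O(\log n\log\log n+k)$ (Theorem 4.1). This is optimal for $k\ge\log n\log\log n$, and within a factor $O(\log\log n)$ of optimal for all $k$. We know of no earlier implicit structure for this problem with polylogarithmic search time and constant time per reported point.

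Section 5 treats disks and $k$ nearest neighbors. Section 6 attains $O(\log n+k)$ with an index of $o(n)$ bits, where the optimal structure of Afshani and Chan [1] uses $O(n)$ words. Section 7 shows that in $\mathbb R^4$ the logarithmic cost per reported point is unavoidable in our model. We do not remove the $\log\log n$ factor for structures with no index, and our preprocessing uses auxiliary memory.

## 2 Preliminaries

### 2.1 Notation

Logarithms are base two. Except in Sections 4.5 and 7, the input elements are viewed as non-vertical planes in $\mathbb R^3$, and a query asks for the planes on or below a point.

For a set $A$ of planes, $A(z)$ is the set of its planes strictly below the point $z$. We say that $z$ *touches* $A$ if $A(z)\ne\emptyset$. A set of points touches $A$ if one of its points does. We often use that a plane below a convex combination of points is below one of those points.

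### 2.2 The Model

We use a real RAM with integer words of $O(\log n)$ bits, which support arithmetic and shifts. Reals support arithmetic and comparison, but cannot be converted to integers. Input elements are distinct and are never altered.

An *implicit* structure is a permutation of the input array. A query is given $n$, reads the array, and writes its answers to an output stream. All queries in this paper are deterministic.

### 2.3 General Position

We perturb the coefficients of the planes symbolically [11], with priorities given by the lexicographic order of the input elements. A test on $O(1)$ planes can then be decided in constant time from those planes alone. The query point is raised by an infinitesimal that dominates this perturbation, and moved sideways by smaller ones. The planes on or below the original query are then exactly those strictly below the new one.

We work in the box $|x|,|y|\le M$, $|z|\le M^2$, where $M$ is symbolically infinite. Its top facet, the *ceiling*, lies above every input plane.

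### 2.4 Geometric Tools

We use four published results.

- **Shallow cuttings** [15]. For $s$ planes and $1\le\ell\le s$, the points with at most $\ell$ planes below them can be covered by $O(s/\ell)$ possibly unbounded tetrahedra, each crossed by $O(\ell)$ planes.
- **Shallow complexity** [10]. In an arrangement of $s$ planes in general position, $O(s\ell^2)$ vertices, edges and faces have at most $\ell\ge1$ planes below them.
- **Separators** [14]. From a planar graph on $v$ vertices one can delete $O(v/\sqrt r)$ vertices so that every remaining component has at most $r$ vertices.
- **Point location** [19]. A straight-line subdivision of size $v$ has an $O(v)$-word search structure. A query takes $O(\log v)$ steps, each comparing it with a vertex or an edge.

The next lemma puts shallow cuttings in the hull form used in [8].

**Lemma 2.1.** *For $s$ planes and $\ell\ge1$, there is a concave surface $U_\ell$ over the base of the box, made of $O(1+s/\ell)$ triangles, such that:*

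1. *every point with at most $\ell$ planes below it lies on or below $U_\ell$;*
2. *for each triangle, $O(\ell)$ planes pass below some point of it;*
3. *each vertex is an intersection of three input planes or facets of the box.*

*Proof.* If $\ell\ge s$, take the ceiling. Otherwise take a shallow cutting, keep the tetrahedra that contain a point with at most $\ell$ planes below it, and clip them to the box. Their $O(s/\ell)$ vertices each have $O(\ell)$ planes below them.

Each such vertex lies in a face of the arrangement of the planes and the facets of the box. It is a convex combination of at most four vertices of that face, and none of these has more planes below it. Let $U_\ell$ be the triangulated upper hull of all these arrangement vertices. A plane below a point of a triangle is below one of its three corners. ∎

**Lemma 2.2.** *Let $|A|\le m$ with $m$ sufficiently large. Let $A'$ contain each plane of $A$ independently with probability at least $1/t$. With probability at least $1-1/m$, every point $z$ satisfies*
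$$|A(z)|\le 2t\max(|A'(z)|,\log^2m).$$

*Proof.* There are $O(m^3)$ distinct sets $A(z)$. By a Chernoff bound, each violates the inequality with probability at most $\exp(-\log^2m/4)$. ∎

## 3 Encoding

### 3.1 Inversion Encoding

Following Chan and Chen [7], we first design a *layout*: an ordering of the elements together with a string of at most $n/2$ bits. Reading $b$ bits costs $O(b)$ time.

To make a layout implicit, pair up positions $2i$ and $2i+1$. Put the lexicographically smaller element of the pair first exactly when bit $i$ is zero.

### 3.2 References

Encoding may exchange the two elements of a pair. A *reference* to an element therefore consists of its position in the layout and one bit telling whether it is the smaller element of its pair. This bit depends only on the ordering, which is fixed before the string is written.

A reference to a contiguous range includes such a bit for each end, so the range can be scanned exactly. Positions may be given as offsets from a known address.

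### 3.3 Regions

The following lemma is our only use of separators.

**Lemma 3.1.** *Let $g$ exceed a sufficiently large constant. Any set $A$ of planes can be partitioned into a* separator *of size at most $|A|/g^{1/9}$ and* regions *of size at most $g$, so that every point $z$ touches at most*
$$1+|A(z)|/g^{1/9}$$
*regions. In particular, $z$ touches at most one region if $|A(z)|<g^{1/9}$.*

*Proof.* If $|A|\le g$, use a single region. Otherwise we proceed in rounds.

Consider a set of $s>g$ planes, and take $U_\ell$ with $\ell=\lceil\sqrt s\rceil$. Call two triangles adjacent if they share an edge. Delete $O(s^{3/8})$ triangles so that each remaining component has at most $\varepsilon s^{1/4}$ triangles, for a small constant $\varepsilon$. Move every plane that passes below a point of a deleted triangle to the separator. This moves $O(s^{7/8})$ planes.

Since $U_\ell$ is concave, the set of $(x,y)$ where a given plane lies below $U_\ell$ is convex and relatively open. The triangles meeting this set are therefore connected. So each remaining plane belongs to one component, or passes below no triangle. A component receives at most $s^{3/4}$ planes if $\varepsilon$ is small enough. Treat planes of the second kind as singletons, and merge all these sets greedily into $O(s^{1/4})$ groups of size at most $s^{3/4}$.

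Suppose a point has $k$ of the $s$ planes below it. If $k\le\sqrt s$, it lies on or under a single triangle, so it touches at most one group. Otherwise it touches $O(s^{1/4})$ groups. In both cases it touches at most $1+O(ks^{-1/4})$ groups.

Repeat the round on every group larger than $g$. The final groups are the regions. A plane takes part in rounds of sizes $s_1>s_2>\dots>g$, where $s_{i+1}\le s_i^{3/4}$. Charging each round to its planes, the separator has size $O(|A|g^{-1/8})$.

The number of regions touched by $z$ is at most one plus the sum, over all rounds, of the number of groups touched beyond the first. Charging this sum to the planes of $A(z)$ bounds it by $O(|A(z)|g^{-1/4})$. The stated bounds follow for large $g$. ∎

## 4 Halfspace Range Reporting

### 4.1 Introduction

**Main result.** We prove the following.

**Theorem 4.1.** *Any $n$ distinct points in $\mathbb R^3$ can be permuted so that the $k$ points in a closed query halfspace are reported in $O(\log n\log\log n+k)$ worst-case time, with $O(1)$ words of scratch space. The same holds for reporting which of $n$ distinct non-vertical planes lie on or below a query point. The permutation is computed in expected polynomial time, using auxiliary memory.*

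**History.** Query time $O(\log n+k)$ was achieved with $O(n\log n)$ words by Aggarwal, Hansen and Leighton [2], who already used planar separators. Chan [6] and Ramos [18] reduced the space to $O(n\log\log n)$, and Afshani and Chan [1] to $O(n)$.

Brönnimann, Chan and Chen [5] gave implicit structures for range queries whose search time is polynomial in $n$. They also gave one for planar nearest neighbors with query time $O(\log^2n)$. Chan and Chen [7] improved the latter bound to $O(\log^{1.71}n)$ by combining separators with a van Emde Boas style recursion, which is the closest predecessor of our peeling. Bose et al. [4] used separators for succinct and implicit point location.

Two of our ingredients are standard. Refining cells by random samples goes back to Clarkson [9], and trying shallow cuttings of doubling depth is from [6].

**Overview.** We treat planes first, and points in Section 4.5. An *instance* is a set $S$ of $m$ planes stored contiguously. If $m$ is at most a large constant $m_0$, it is answered by scanning. Otherwise it is partitioned into *pieces*, which are instances of size at most $m^{1/16}$, and it has a table of bits. Its bit string is its table followed by the strings of its pieces, in array order. Throughout, set
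$$\lambda=\lceil\log m\rceil,\qquad k_0=\lambda^6 .$$

There are three phases.

1. **The partition phase** chooses the pieces during preprocessing.
2. **The descent phase** finds the relevant pieces for a query with at most $k_0$ answers.
3. **The reporting phase** recurses into those pieces. If there are more than $k_0$ answers, it can afford a slower way of finding them.

### 4.2 Partition Phase

Apply Lemma 3.1 to $S$ with $g=m^{1/16}$. Independently, sample each plane with probability $m^{-1/200}$. The *core* $X$ is the union of the separator and the sample. What remains of each region is an *outer piece*.

With probability $1-o(1)$ we have $|X|\le N:=m^{1-1/201}$ and, by Lemma 2.2,
$$|S(z)|\le 2m^{1/200}\max(|X(z)|,\lambda^2)\quad\text{for all }z. \tag{1}$$
The core is polynomially smaller than $S$, so we can afford a table that is polynomially larger than the core.

Let $K$ be the largest power of two with $N^{1/K}\ge\lambda^{10^4}$, and put $t=8N^{1/K}$. Then $t=\lambda^{\Theta(1)}$ and $K=\Theta(\lambda/\log\lambda)$.

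We distribute the core among *levels* $0,\dots,K-1$ by calling Peel on $X$ and the interval of all levels.

```
Peel(A, I):                       // I is a dyadic interval of levels
  if I = {i}:
      put each plane of A in A' independently with probability 1/t
      make A \ A' a piece of level i
      return A'
  for J = lower half of I, then J = upper half of I:
      apply Lemma 3.1 to A with g = t^(27|J|)
      call Peel(R, J) on each region R
      A <- the separator, together with all planes returned by these calls
  return A
```

Each call is a *node*. Its *members* are the planes passed to it. Three facts are immediate:

- A node with interval $I$ has at most $t^{27|I|}$ members.
- Nodes with the same interval have disjoint sets of members.
- The members of a node are members of its parent.

We store the pieces created under each node contiguously. The *address* of a node gives the start of these pieces in the array and in the bit string. We check in Section 4.4 that an instance has fewer bits than planes. Hence the address of a node with interval $I$, relative to its parent, takes $O(|I|\log t)$ bits.

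Let $S_i$ be the set of core planes that are not placed in a piece of level less than $i$. Thus $S_0=X$. Every set that is split to produce nodes with interval $J$ is contained in $S_{\min J}$.

**Lemma 4.2.** *With probability at least $1/2$, we have $S_K=\emptyset$ and*
$$|S_i(z)|\le 2t\max(|S_{i+1}(z)|,\lambda^2)\quad\text{for all }i<K\text{ and all }z. \tag{2}$$

*Proof.* Condition on the coins of the levels below $i$. This fixes $S_i$ and the nodes with interval $\{i\}$. Each plane of $S_i$ then enters $S_{i+1}$ independently, with probability $1/t$ or $1$. By Lemma 2.2, (2) fails with probability at most $K/m$.

Let $\varphi(b)$ bound the expected fraction of its members that a node with $|I|=b$ returns. Then $\varphi(1)=1/t$ and
$$\varphi(2b)\le\bigl(\varphi(b)+t^{-3b}\bigr)^2 .$$
Induction gives $\varphi(b)\le\frac14(8/t)^b$. Therefore $\mathbb E|S_K|\le\frac14N(8/t)^K=\frac14$, and Markov's inequality finishes the proof. ∎

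We fix an outcome in which $|X|\le N$, $S_K=\emptyset$, and (1) and (2) hold. The pieces now partition $S$. The next lemma is the purpose of the construction.

**Lemma 4.3.** *Let $I$ be a dyadic interval of levels. If $|S_{\max I+1}(z)|\le\lambda^7$, then $z$ touches at most one node with interval $I$.*

*Proof.* We prove this for every dyadic $J\supseteq I$, from the largest to the smallest. The interval of all levels has only one node.

For any other $J$, we have $S_{\max J+1}\subseteq S_{\max I+1}$. Applying (2) a total of $|J|$ times gives
$$|S_{\min J}(z)|\le(2t)^{|J|}\lambda^7<t^{3|J|}.$$
By induction, $z$ touches at most one node with the parent interval. That node produced its children with interval $J$ by applying Lemma 3.1 to a subset of $S_{\min J}$, with $g^{1/9}=t^{3|J|}$. So $z$ touches at most one of them. ∎

For points with many planes below them we use a cruder count.

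**Lemma 4.4.** *A point $z$ with $|S(z)|=k$ touches $O(\lambda+k/\lambda^4)$ pieces.*

*Proof.* It touches at most $1+k/m^{1/144}$ outer pieces.

Nodes with a common interval are disjoint. So by Lemma 3.1, the number of touched nodes with interval $J$ exceeds the number with the parent interval by at most $k/t^{3|J|}$. Hence $z$ touches at most $1+2k/t^3$ pieces on each of the $K\le\lambda$ levels. ∎

### 4.3 Descent Phase

A *prism* is the part of the box that lies over a trapezoid in the $xy$-plane and on or below a *top* plane. The trapezoid has two sides parallel to the $y$-axis. Each of its other two sides lies on a side of the square, or on the projection of the intersection of two planes. A prism touches a set of planes exactly when one of its at most four top corners does.

We build a tree of nested prisms, with stages $K-1,K-2,\dots,0$ followed by a final stage $-1$. The root is the whole box. A prism of stage $i$ satisfies two invariants.

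- **(P1)** Each of its points has at most $k_0$ planes of each level greater than $i$ below it.
- **(P2)** Either its top is the ceiling, or each point of its top has more than $k_0$ core planes on or below it.

**Refining a prism.** Let $\Delta$ have stage $i\ge0$. Let $A$ be the set of level-$i$ planes that pass below some point of $\Delta$. By (P1), each corner has at most $Kk_0\le\lambda^7$ planes of $S_{i+1}$ below it. So (2) gives $|A|\le8t\lambda^7$.

Lower the top of $\Delta$ to the pointwise minimum of the old top and the $(k_0+1)$-st lowest plane of $A$. If $|A|\le k_0$, leave it unchanged. Project the resulting surface into the trapezoid of $\Delta$, and take the trapezoidal decomposition. The children of $\Delta$ are the prisms under the new surface over these trapezoids. They satisfy both invariants, and they have the same constant-size description as $\Delta$.

The new surface consists of faces with at most $k_0$ planes below them, in the arrangement of $A$ and the old top. So $\Delta$ has $O(|A|k_0^2)=O(t\lambda^{19})$ children. This is at most $D:=\lceil t\lambda^{20}\rceil$, and
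$$D^K\le N\lambda^{21K}\le N\,m^{21/10^4}\le m^{0.998}.$$

We store a complete $D$-ary tree of records, each of the same length $\lambda^{O(1)}$. The address of a child record is found by arithmetic. The tree takes $O(m/\lambda)$ bits.

**The records.** The record of a prism $\Delta$ of stage $i\ge0$ has two parts.

*Addresses.* Consider each dyadic interval $I$ with $\max I=i$, from the largest to the smallest. By (P1) and Lemma 4.3, each corner of $\Delta$ touches at most one node with interval $I$. So $\Delta$ touches at most four such nodes, and the record lists them.

The parent of a listed node is also touched by $\Delta$, and hence by every ancestor of $\Delta$. That parent was therefore listed when its own interval was handled. A node is specified by two bits selecting its parent and an offset of $O(|I|\log t)$ bits. For $I=\{i\}$ we obtain references to at most four pieces, which together contain $A$.

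*Tests.* The record holds a point location structure for the children of $\Delta$. The query keeps references to five planes: the top of $\Delta$, and the planes defining the two non-vertical sides of its trapezoid.

Every vertex and edge of the subdivision that must be tested is defined by $O(1)$ planes, taken from these five or from $A$. A plane of $A$ is named by one of the four pieces and an offset, in $O(\log\lambda)$ bits. Point location thus takes $O(\log\lambda)$ steps of $O(\log\lambda)$ bits each. It returns the child whose trapezoid contains the query's $(x,y)$, and the five planes of that child.

*Final records.* A corner of a final prism has at most $\lambda^7$ core planes below it. By (1), it has fewer than $m^{1/144}$ planes of $S$ below it, so it touches at most one outer piece. The final record lists the at most four outer pieces touched by the prism.

**Cost.** Each dyadic interval is handled once along a root-to-leaf path. The addresses cost
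$$\sum_I O(|I|\log t)=O(K\log K\log t)=O(\lambda\log\lambda).$$
The tests cost $O(K\log^2\lambda)=O(\lambda\log\lambda)$.

At stage $i$ we keep only the offsets for intervals containing $i$. Their lengths form a geometric series with sum $O(\lambda)$. The address of a piece is a sum of $O(\log\lambda)$ of them.

If the query point lies in the final prism, then it lies in every prism on the path, so every piece it touches has been listed. Otherwise it lies above the final top, and (P2) applies. This proves the following lemma.

**Lemma 4.5.** *In $O(\lambda\log\lambda)$ time and with $O(\lambda)$ bits of scratch space, the descent lists at most four outer pieces and at most four pieces of each level. It then either certifies that these include every piece touched by the query, or certifies that more than $k_0$ planes lie below the query.*

### 4.4 Reporting Phase

**Deep queries.** For $\ell=\lambda^3,2\lambda^3,4\lambda^3,\dots$, up to the first value that is at least $m$, we store the surface $U_\ell$ of $S$. We store a point location structure for its projection, with each vertex given by references to its defining planes. For each triangle we list the pieces it touches. By Lemma 4.4 there are $O(\lambda+\ell/\lambda^4)$ of them.

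The number of bits is
$$\sum_\ell O\!\left(\frac m\ell\Bigl(\lambda+\frac{\ell}{\lambda^4}\Bigr)\lambda\right)=O(m/\lambda).$$

**The algorithm.** To answer a query in an instance with $m>m_0$, first run the descent.

1. If the query lies in the final prism, run the descent again and recurse into each listed piece as it appears. We call this a *shallow* call.
2. Otherwise the instance has $k>k_0$ answers. Try the surfaces $U_\ell$ in increasing order until the query lies on or below one. This happens with $\ell\le2k$. Recurse into the pieces listed for the triangle above the query. We call this a *deep* call.

In both cases every touched piece is visited exactly once, so every answer is reported exactly once.

**Time.** Put $F(s)=\log(s+4)\log\log(s+4)$. Give each call on $s$ planes a budget of $aF(s)$, for a constant $a$ chosen after $m_0$. For large $a$, this pays for the scan of an instance with $s\le m_0$.

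A shallow call spends $O(F(m))$ time itself. The budgets of its subcalls total at most $a$ times
$$4F(m^{1/16})+4K\,F(t^{27})\le\bigl(\tfrac14+o(1)\bigr)F(m)+O(\lambda\log\log\lambda).$$
This expression is at most $F(m)/2$ once $m_0$ is large. So a shallow call pays for itself and for the budgets of its subcalls.

A deep call spends $O(\lambda^3)$ time on the descent and on $O(\lambda)$ point locations. It makes $O(\lambda+k/\lambda^4)$ subcalls, each needing a reference and a budget of $O(a\lambda^2)$. Since $k>\lambda^6$, the total is $O(ak/\lambda)$. We charge $O(a/\lambda)$ to each of its answers.

Along the chain of instances containing a given plane, $\log m$ falls by a factor of at least $16$ at each step. So each answer is charged $O(a)$ in total. The query time is $O(F(n)+k)$.

**Space.** Each table has $O(m/\lambda)$ bits. By the same geometric series, the string of an instance has $O(1/\log m_0)$ bits per plane. This is at most $1/4$ for large $m_0$, so Section 3.1 applies.

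A suspended call keeps $O(\lambda)$ bits, with all positions relative to its own instance. The whole stack therefore has $O(\log n)$ bits and is packed into $O(1)$ words.

This proves the query bounds of Theorem 4.1 for planes.

### 4.5 Removing the Orientation Assumption

Duality turns lower halfspace queries on points into queries on planes. We cannot keep a second copy of the points for upper halfspaces, so we use a projective reduction instead. Small inputs are scanned, so assume $n$ is large.

Let $E$ be a constant-size subset of the points whose fraction in every halfspace is within $1/8$ of that of the whole input. Let $o$ be a centerpoint of $E$, meaning that every closed halfspace containing $o$ contains at least a quarter of $E$. Both exist [16]. A query can recompute $o$ from $E$ in constant time.

A halfspace containing $o$ has $k\ge n/8$, so we answer it by scanning the array.

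For the remaining halfspaces, translate $o$ to the origin. Choose an integer $u\in[0,2n]$ such that
$$s(p)=u^2p_1+up_2+p_3$$
is nonzero for every input point $p\ne o$. This is possible because each point excludes at most two values of $u$.

A closed halfspace avoiding $o$ has the form $v_1p_1+v_2p_2+v_3s(p)\ge1$. With $\sigma$ the sign of $s(p)$, this inequality is equivalent to
$$f_p(v_1,v_2):=\frac{1-v_1p_1-v_2p_2}{|s(p)|}\le\sigma v_3 .$$

So the points of each sign form an instance of distinct planes $f_p$, and we query both instances. An input point equal to $o$ is placed in neither. A header of $O(\log n)$ bits holds $u$ and references to $E$ and to the two instances.

Finally, every object in the construction is computable in polynomial time. The events required in Section 4.2 hold with constant probability and can be checked in polynomial time, so we resample until they hold. This completes the proof of Theorem 4.1. ∎

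### 4.6 Final Remarks

1. Randomness is used only to find the permutation. The time bound holds for every query, including queries chosen with knowledge of the permutation.
2. Queries never write to the array. Any number of them can run concurrently, with no atomic instructions and $O(1)$ words per thread.
3. We have made no attempt to optimize the constants, which are very large.

## 5 Nearest Neighbors

### 5.1 Introduction

Associate with a point $p\in\mathbb R^2$ the plane $f_p(q)=|p|^2-2\langle p,q\rangle$. Then $p$ is within distance $r$ of $q$ exactly when $f_p(q)\le r^2-|q|^2$. The $k$ nearest neighbors of $q$ correspond to the $k$ lowest planes over $q$.

**Theorem 5.1.** *Any $n$ distinct points in the plane can be permuted, in expected polynomial time with auxiliary memory, so that the following queries take $O(\log n\log\log n+k)$ worst-case time:*

- *report the $k$ points in a closed disk, using $O(1)$ words of scratch space;*
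- *given $q$ and $k\le n$, report $k$ nearest neighbors of $q$ in arbitrary order, using $O(k+\log n)$ words of scratch space.*

The first claim is a case of Theorem 4.1. For the second, it suffices to find a height $h$ over $q$ with at least $k$ and at most $O(k+\log n)$ planes on or below it. We can then report those planes and run linear-time selection.

### 5.2 The Algorithm

We add one item to the record of each final prism. At most $4\lambda^7$ core planes pass below points of the prism. Project all their pairwise intersections to the $xy$-plane. Store a point location structure for the resulting arrangement, and the sorted order of these planes over each cell.

Each of these planes is named by its level, one of the four pieces listed at that level, and an offset. Names have $O(\log\lambda)$ bits, and the record still has $\lambda^{O(1)}$ bits. To decode the names, the query keeps the $O(K)$ piece addresses found during the descent.

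We now collect disjoint sets of planes, called *parts*. Each part *offers* a sequence of heights with weights. Start with the whole input, and process an instance of size $m$ as follows.

1. If $m\le m_0$, the instance is a part. It offers the ceiling, with weight $m$.
2. Otherwise, if $k>k_0$, the instance is a part. It offers $U_\ell(q)$ with weight $\min(\ell,m)$, for $\ell=\lambda^3,2\lambda^3,\dots$. It stops once the weight reaches $\min(k,m)$.
3. Otherwise, run the descent for $q$. The core $X$ is a part. For $w=1,2,4,\dots$, ending with $w=\min(k,|X|)$, it offers the height of its $w$-th lowest plane, with weight $w$. By (P2), these planes appear in the final record. Then process the at most four outer pieces listed there.

Let $W(h)$ be the sum, over all parts, of the largest weight offered at a height at most $h$. A part with no such offer contributes zero. Return the least offered height $h$ with $W(h)\ge k$.

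### 5.3 Correctness

The recursion has degree at most four and depth at most $\log_{16}\log n+O(1)$. So there are $r=O(\sqrt{\log n})$ parts. The offers of each part have four properties:

- At least $w$ and at most $O(w)$ of its planes lie on or below a height offered with weight $w$.
- Consecutive weights differ by a factor of at most two.
- The first weight is $O(\sqrt k)$.
- The last weight is at least $k$, or equals the size of the part.

Suppose some plane is in no part. It then belongs to an outer piece skipped in step 3, so over $q$ it is not below the final top of that descent. That top is not the ceiling, so by (P2) the corresponding core offers weight $k$ below it. Hence $h$ exists and lies below this plane. If instead every plane is in a part, the last weights sum to at least $k$, and again $h$ exists.

At least $W(h)\ge k$ planes lie on or below $h$. For the upper bound, let $w_j$ be the largest weight that part $j$ offers strictly below $h$, or zero if there is none. Then $\sum_jw_j<k$.

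If $w_j$ is the last weight of part $j$, it is the size of that part. Otherwise the next offer has height at least $h$ and weight $O(w_j+\sqrt k)$. In either case, $O(w_j+\sqrt k)$ planes of the part lie on or below $h$. The total is $O(k+r\sqrt k)=O(k+\log n)$.

It remains to bound the cost. The work in step 3 sums to $O(F(n))$, since $4F(m^{1/16})\le F(m)/2$. In step 2 we have $\lambda^6<k$, so each part costs $O(\lambda^2\log k)=O(\sqrt k)$. Storing and sorting the $O(r\log(k+1))$ offers takes $O(k+\log n)$ time and space. This proves Theorem 5.1. ∎

## 6 An Application to Succinct Indexes

Suppose that, as in [4], we may keep a small index in ordinary memory, where a word is read in constant time. One more use of Lemma 3.1 then removes the $\log\log n$ factor.

**Theorem 6.1.** *The reporting queries of Theorem 4.1 can be answered in $O(\log n+k)$ worst-case time from a permutation of the input and a word-addressable index of $n^{1-\Omega(1/\log\log n)}$ bits.*

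*Proof.* By Section 4.5 it suffices to treat planes. Apply Lemma 3.1 with $g=n^{1/\log\log n}$, and put $\tau=\lceil g^{1/9}\rceil$. Store each region in its own subarray using Theorem 4.1. A region with $k'$ answers is queried in time
$$O(\log g\log\log g+k')=O(\log n+k').$$

The index holds two families of surfaces, each with point location structures.

- For the separator, it holds $U_\ell$ for $\ell=2^j\lceil\log n\rceil$, $j\ge0$. Each triangle has references to the planes below it.
- For the whole input, it holds $U_\ell$ for $\ell=2^j\tau$, $j\ge0$. Each triangle has references to the $O(\ell/\tau)$ regions it touches.

Each family stops when it reaches the ceiling. Every surface takes $O(n/\tau)$ words, so the index has $O(n\log^2n/\tau)$ bits.

In each family, the query tries the surfaces in order until it lies on or below one. For the first family, stopping at $\ell=2^j\lceil\log n\rceil$ and scanning the list costs
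$$O((j+1)\log n+\ell)=O(\ell)=O(\log n+k).$$
For the second family we stop with $2^j=O(1+k/\tau)$. Point location and the queries to the listed regions then cost $O(2^j\log n)=O(\log n+k)$. ∎

## 7 Obstacles in Four Dimensions

We now show that the restriction to three dimensions is necessary. Polynomial lower bounds were known for restricted classes of implicit or non-replicating structures [3, 13]. The argument below allows arbitrary encodings.

**Theorem 7.1.** *Let $n=bk^2$ for positive integers $b$ and $k$. Consider a structure for halfspace range reporting in $\mathbb R^4$ that stores a permutation of the $n$ points and an index of $R$ bits, which may be read for free. Assume its queries are deterministic, run in the model of Section 2.2, and output the array positions of their answers. Then on some input, some query with exactly $k$ answers makes at least*
$$\frac k2\left(\log\frac be-\frac Rn\right)-1$$
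*two-way comparisons.*

*Proof.* Put $a=bk$. Consider the subsets of the $a\times a$ grid with exactly $k$ cells in every row and column. To count them, divide the grid into $k^2$ blocks of side $b$ and choose a permutation matrix in each. This gives at least $(b!)^{k^2}\ge(b/e)^n$ subsets.

Map cell $(i,j)$ to the point $(i,i^2,j,j^2)$. The halfspace $x_2-2i_0x_1+i_0^2\le0$ selects row $i_0$, and columns are selected in the same way.

Suppose each of these $2a$ queries makes at most $T$ comparisons of reals. Reals cannot be converted to integers. So the positions a query outputs are determined by the index and by its string of outcomes, and there are fewer than $2^{T+1}$ such strings.

The $2a$ sets of positions determine the input, because cell $(i,j)$ is present exactly when the sets for row $i$ and column $j$ intersect. Hence
$$2a(T+1)+R\ge n\log(b/e).$$
Substituting $n=ak$ gives the claim. ∎

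Take $R=O(n)$. For $k\le n^{1/2-\varepsilon}$ with fixed $\varepsilon>0$, the bound is $\Omega(k\log n)$, the cost of decoding one pointer per answer. Taking $b$ to be a large constant shows that a query time of $Q(n)+O(k)$ requires $Q(n)=\Omega(\sqrt n)$ for infinitely many $n$. Rows and columns are also axis-parallel rectangles, so both conclusions hold for orthogonal range reporting in the plane.

## 8 Conclusion

Halfspace range reporting in three dimensions needs no space beyond its input if we accept a $\log\log n$ factor in the search time. With a sublinear number of extra bits, nothing is lost asymptotically. In four dimensions, encoding has an unavoidable cost for each reported point.

Two questions remain. The first is whether $O(\log n+k)$ is possible with no index at all. The second is whether our permutation can be built by a work-efficient parallel in-place algorithm in the sense of [12].
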